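# A Short Proof of Balas's Theorem on Precedence-Constrained Traveling Salesman Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Number the cities of a symmetric or asymmetric traveling salesman problem $1,\dots,n$, and require city $h$ to be visited before city $j$ whenever $j\ge h+k$. Balas showed that a cheapest such tour can be found in time $O(k^2 2^{k-2}n)$. Simonetti, in joint work with Balas, bounded the size of an auxiliary network that implements the algorithm for city-specific integers $k(h)$.

We derive both results from one observation: in a partial tour, the current city and all skipped cities are free to follow the *highest-numbered* city visited, or equal it. This condition characterizes the states of the dynamic program. It also bounds their number and their in-degree, and gives their addresses in a table.

For city-specific integers we obtain the time bound $O(\sum_b w(b)^2 2^{w(b)})$, where $w(b)$ counts the cities $h$ with $h\le b<h+k(h)$. This is at most a constant times the earlier bound, and is sometimes exponentially smaller. Finally, we recover the time bound for Simonetti's restricted Prize Collecting TSP. All running times are in the unit-cost model.

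## Chapter 1. Introduction

### 1.1 Background

Let $N=\{1,\dots,n\}$, $n\ge2$, be a set of cities with arbitrary travel costs $c_{hj}$. A *tour* starts at the home city 1, visits every other city once, and returns home. The traveling salesman problem (TSP) asks for a cheapest tour. It is NP-hard; its tractable special cases are surveyed in [4].

Balas [1] found one such case by fixing an integer $k\ge1$ and imposing the condition

- (i) $h$ precedes $j$ whenever $h+k\le j$.

His theorem is the basis of Simonetti's thesis [11], where it is Theorem 1.1.1, and of [2].

**Theorem 1.1.1** [1] *A cheapest tour satisfying (i) can be found in time $O(k^2 2^{k-2}n)$.*

Throughout, looking up, adding and comparing costs take unit time, as do operations on words long enough to address the table.

More generally, one may be given integers $1\le k(h)\le n-h+1$ and require

- (ia) $h$ precedes $j$ whenever $h+k(h)\le j$.

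Tours satisfying (ia) are called *feasible*. Since city 1 always comes first, we set $k(1)=1$. Condition (i) is the case $k(h)=\min\{k,n-h+1\}$ for $h\ge2$.

Define the *window* of a city $b$, and its size, by

$$B(b):=\{h\in N: h\le b<h+k(h)\},\qquad w(b):=|B(b)|.$$

Thus $B(b)$ consists of $b$ and the lower-numbered cities that are not required to precede $b$. Under (i), $w(b)\le k$.

In [11], problems with condition (ia) are solved on an auxiliary network $G^{**}$, in time linear in its number of arcs. Theorem 2.2.4 of [11] bounds this number by

$$\sum_{i=2}^{n+1}D(i-1)\,(D(i)+1)\,2^{D(i)-2},\tag{1.1}$$

where

$$D(i)=\max_{h\in B(i)}k(h)\quad(i\in N),\qquad D(n+1)=1.\tag{1.2}$$

We reprove that bound, and also prove the following, which implies the running time it gives.

**Theorem 1.1.2** *A cheapest tour satisfying (ia) can be found in time $O\big(\sum_{b=1}^n w(b)^2\,2^{w(b)}\big)$.*

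The underlying recursion is due to Bellman [3] and Held and Karp [6]. Restricting such a recursion to sets closed under precedence is also classical; see Schrage and Baker [10] and Lawler [7]. Proofs of Theorem 1.1.1 differ in how they describe the states that remain.

Balas describes a state relative to its position $i$ in the tour, by a set $S^-$ of cities visited early and a set $S^+$ of cities postponed. These pairs must be characterized, counted and tested for compatibility. For (ia), the thesis [11] adds a level formula and a threshold test that discards infeasible paths. The description by two sets remains in use [9].

The shortest alternative we know uses a bit vector starting at the *lowest unvisited* city $a$. This device is familiar in machine translation, where (i) occurs as a restriction on word order; see Lopez [8]. For the TSP, one first shows that the visited cities and the next city lie below $a+k$. A second argument confines the current city, which can lie below $a$. Under (ia) a further test is needed, because each skipped city has a constraint of its own.

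Measuring from the *highest visited* city removes both the second argument and the test. For constant $k$ this is a modest saving. The larger saving is that the same few lines describe the states exactly under (ia).

Two related ideas should be credited. Condition (ia) defines an interval order, and the closed sets of interval orders are known to be easy to count [5]. The numbers $w(b)$ are analogous to the number of overlapping time windows, which de Weerdt, Baart and He [12] use as a parameter in a scheduling dynamic program.

Section 2.1 contains the complete proofs of Theorems 1.1.1 and 1.1.2. Section 2.2 recovers the exact layer size and the bound (1.1). Chapter 3 treats the prize-collecting model.

## Chapter 2. The Algorithm

### 2.1 Defining the States

Write $[b]:=\{1,\dots,b\}$ and $V-j:=V\setminus\{j\}$. A pair $(V,j)$ with $j\in V\subseteq N$ stands for a partial tour that has visited $V$ and is now at $j$. Call it a *node* if

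$$[b]\setminus(V-j)\subseteq B(b),\qquad\text{where } b=\max V.\tag{2.1}$$

In words, the current city $j$ and the set $X:=[b]\setminus V$ of *skipped* cities lie in the window of $b$.

**Proposition 2.1.1** *An ordering $v_1,\dots,v_n$ of $N$ satisfies (ia) if and only if $(\{v_1,\dots,v_i\},v_i)$ is a node for every $i$.*

*Proof.* Condition (2.1) fails at position $i$ exactly when some $h\notin\{v_1,\dots,v_{i-1}\}$ has $h+k(h)\le b:=\max\{v_1,\dots,v_i\}$. Such an $h$ comes after $b$, violating (ia). Conversely, if $h$ comes after a city $q\ge h+k(h)$, then (2.1) fails at the position of $h$. $\square$

*Proof of Theorem 1.1.1.* Form a network $G$ on the nodes, with an arc of cost $c_{\ell j}$ from $(V-j,\ell)$ to $(V,j)$ whenever both are nodes. Take $(\{1\},1)$ as the source, and join each node $(N,j)$ to a sink at cost $c_{j1}$. By Proposition 2.1.1, the source-sink paths are exactly the feasible tours, with the same costs. The distances $f$ from the source satisfy $f(\{1\},1)=0$ and

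$$f(V,j)=\min\{f(V-j,\ell)+c_{\ell j}:\ (V-j,\ell)\text{ is a node}\}.\tag{2.2}$$

By (2.1), these values form a table. It has a row $V=[b]\setminus X$ for each $b\in N$ and $X\subseteq B(b)-b$, and that row has an entry for each $j\in B(b)\setminus X$. Under (i) there are at most $2^{k-1}n$ rows, each with at most $k$ entries. By (2.2), each entry is computed by scanning a single row. This takes $O(k^2 2^{k-1}n)$ steps in all, and pointers to the minimizers give the tour.

It remains to locate the row to be scanned. Keep $B(b)$ as a sorted list, obtained by filtering $B(b-1)$ and appending $b$. Address a row by $b$ and the bit vector of $X$ within this list.

For $b>1$ we have $1\notin B(b)$, so $1\in V-j$. Find $b':=\max(V-j)$ by counting down from $b$ past members of $X\cup\{j\}$. The cities skipped by $V-j$ are the remaining members of $X\cup\{j\}$. They lie in $B(b)\cap[b']\subseteq B(b')$, so merging two sorted lists gives the address. The entry $(V,j)$ therefore costs

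$$O(w(b)+w(b'))\tag{2.3}$$

steps including the scan, which is $O(k)$. Deleting $j$ either lowers $b$ or sets one more bit, so the rows can be filled by increasing $b$ and, for each $b$, by decreasing bit vector. $\square$

The algorithm and the estimate (2.3) apply unchanged under (ia). Only the summation differs.

*Proof of Theorem 1.1.2.* There are at most $w(b)2^{w(b)-1}$ entries with $\max V=b$. By (2.3), those with $w(b')\le w(b)$ cost $O(w(b))$ each, which is within the bound.

Charge each other entry, at cost $O(w(b'))$, to the row $V-j$ that it scans. For such an entry $b'\ne b$, so $j=b$, and the entry is determined by the scanned row and $b$. By (2.1), the cities $b'+1,\dots,b$ lie in $B(b)$, so

$$0<b-b'\le w(b)<w(b').$$

Hence each of the $2^{w(b')-1}$ rows with maximum $b'$ is charged fewer than $w(b')$ times. These charges are also within the bound. $\square$

### 2.2 Recovering the Auxiliary Structure

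We now derive the exact counts of [1, 11]. *Layer* $i$ of $G$ consists of the nodes with $|V|=i$.

**Remark 2.2.1** *Every node $(V,j)$ occurs in a feasible tour.*

*Proof.* As in the proof of Proposition 2.2.1 of [11], visit $V-j$ in increasing order, then $j$, then the rest in increasing order. If $h<q$ and $h$ comes after $q$, then $q\in V$ and $h\notin V-j$. So (2.1) gives $h+k(h)>\max V\ge q$. $\square$

Thus $G$ is Balas's network of feasible states. His labels are $i=|V|$, $j$, $S^-=(V-j)\setminus[i-1]$ and $S^+=[i-1]\setminus(V-j)$.

The *pattern* of a node is the pair $(Y,t)$ of offsets from its highest city:

$$Y:=\{b-h:h\in X\},\qquad t:=b-j.$$

Since $b=i+|Y|$, the layer and the pattern determine the node. For $d\ge1$, let

$$W_d^*:=\{(Y,t):\ Y\subseteq\{1,\dots,d-1\},\ t\in\{0,\dots,d-1\}\setminus Y\}.$$

**Proposition 2.2.2** [1] *We have $|W_d^*|=(d+1)2^{d-2}$. Under (i), if $k+1\le i\le n-k+1$, the set of patterns in layer $i$ is $W_k^*$.*

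*Proof.* There are $2^{d-1}$ pairs with $t=0$, and $2^{d-2}$ for each of the other $d-1$ values of $t$.

Under (i), every node has its pattern in $W_k^*$ by (2.1). Conversely, if $(Y,t)\in W_k^*$, then $b=i+|Y|$ lies between $k+1$ and $n$. Hence $B(b)=\{b-k+1,\dots,b\}$, and the pattern defines a node. $\square$

Table 2.1 matches the patterns of $W_3^*$ with the first eight nodes of Table 2.1 in [11]. Each list of predecessors is one row of our table, that is, one value of $Y$.

**Table 2.1: The two descriptions of $W_3^*$.**

| No. | $Y$ | $t$ | $(j,S^-,S^+)$ | Predecessors in $W_3^*$ |
|---|---|---|---|---|
| 1 | $\emptyset$ | 0 | $(i,\emptyset,\emptyset)$ | 1, 3, 8 |
| 2 | $\{1\}$ | 0 | $(i+1,\emptyset,\emptyset)$ | 1, 3, 8 |
| 3 | $\emptyset$ | 1 | $(i-1,\{i\},\{i-1\})$ | 2, 6 |
| 4 | $\{1,2\}$ | 0 | $(i+2,\emptyset,\emptyset)$ | 1, 3, 8 |
| 5 | $\{2\}$ | 0 | $(i+1,\{i\},\{i-1\})$ | 2, 6 |
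| 6 | $\{1\}$ | 2 | $(i-1,\{i+1\},\{i-1\})$ | 4 |
| 7 | $\{2\}$ | 1 | $(i,\{i+1\},\{i-1\})$ | 4 |
| 8 | $\emptyset$ | 2 | $(i-2,\{i\},\{i-2\})$ | 5, 7 |

Given positive integers $D(1),\dots,D(n+1)$, the network $G^{**}$ has a full copy of $W^*_{D(i)}$ as its layer $i$. To avoid boundary effects, read a pattern $(Y,t)$ in layer $i$ as a pair $(V,j)$ on the integers:

$$b=i+|Y|,\qquad V=\{h\in\mathbb Z:h\le b,\ b-h\notin Y\},\qquad j=b-t.$$

An arc joins $(U,\ell)$ in layer $i-1$ to $(V,j)$ in layer $i$ when the two are *compatible*, meaning $U=V-j$.

**Theorem 2.2.3** [11, Theorem 2.2.4] *For any positive integers $D(1),\dots,D(n+1)$, the number of arcs of $G^{**}$ is at most (1.1).*

*Proof.* Layer $i$ has $(D(i)+1)2^{D(i)-2}$ nodes. The predecessors of any one of them share the same set $U$, hence the same $Y$. They differ only in $t$, which has at most $D(i-1)$ values. $\square$

Call the sequence $D$ *sufficient* if, for every $i\in N$, all patterns in layer $i$ of $G$ belong to $W^*_{D(i)}$. The depths of [11] are defined as the least sufficient values and are computed there by (1.2). The next proposition covers both choices.

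**Proposition 2.2.4** *The sequence (1.2) is sufficient. For every sufficient sequence, $\sum_{b=1}^n w(b)^2 2^{w(b)}$ is at most four times (1.1).*

*Proof.* For a node in layer $i$, put $h:=\min(X\cup\{j\})$. Its pattern belongs to $W_d^*$ exactly when $d\ge b-h+1$. Since $h\in B(b)$, the value $d=k(h)$ suffices. Also $[h-1]\subseteq V-j$ and $V\subseteq[b]$ give $h\le i\le b$, so $h\in B(i)$. This proves the first claim.

Now let $D$ be sufficient and $2\le b\le n$. If $w(b)\ge2$, put $h:=\min B(b)$. Then $([b]-h,\,b)$ and $([b],\,h)$ are nodes in layers $b-1$ and $b$, and both require $d\ge b-h+1\ge w(b)$. Thus

$$w(b)\le\min\{D(b-1),D(b)\},$$

which also holds when $w(b)=1$. So $w(b)^2 2^{w(b)}$ is at most four times term $b$ of (1.1). The remaining quantity $w(1)^2 2^{w(1)}=2$ is at most four times term $n+1$. $\square$

The two bounds can be far apart. Let $k(2)=n-1$, and let $k(h)=1$ for all other $h$. Then $w(b)\le2$ for every $b$, so Theorem 1.1.2 gives time $O(n)$. But the node $(N,2)$ forces $D(n)\ge n-1$, so $G^{**}$ has at least $n2^{n-3}$ nodes.

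## Chapter 3. Prize-Collecting TSP's

### 3.1 Measuring from the Highest Group

In the model of [11, Chapter 6], the cities are partitioned into groups $C_1=\{1\},C_2,\dots,C_m$, each of size at most $p$. Let $g(h)$ be the index of the group containing $h$. A tour now consists of $m$ distinct cities $v_1=1,v_2,\dots,v_m$ and a return to city 1, subject to two conditions:

- (a) if $h$ and $j$ are both visited and $g(h)+k\le g(j)$, then $h$ precedes $j$;
- (b) $|g(v_i)-i|<k$ for every $i$.

We obtain the running time of Theorem 6.2.7 of [11], using a different network.

**Theorem 3.1.1** *A cheapest tour satisfying (a) and (b), if one exists, can be found in time $O(mk^3p^2 2^{kp})$.*

*Proof.* Give a partial tour $v_1,\dots,v_i$ the state $(i,b,Z,j)$. Here $b$ is the highest group index visited, $Z$ is the set of visited cities $h$ with $g(h)>b-k$, and $j=v_i$. The initial state is $(1,1,\{1\},1)$.

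A city $\ell$ may be appended exactly when

$$g(\ell)>b-k,\qquad \ell\notin Z,\qquad |g(\ell)-(i+1)|<k.$$

The first condition is (a). Given the first, the second says that $\ell$ is unvisited. The third is (b). The new state is $(i+1,b',Z',\ell)$, where

$$b'=\max\{b,g(\ell)\},\qquad Z'=\{h\in Z\cup\{\ell\}:g(h)>b'-k\}.$$

Give this transition cost $c_{j\ell}$, and join each state with $i=m$ to a sink at cost $c_{j1}$. The allowed transitions depend only on the state, so the paths from the initial state to the sink are the required tours.

Every reachable state has $j\in Z$, and has $|b-i|<k$ by (b). The set $Z$ lies in $k$ consecutive groups determined by $b$. So each of the $m$ layers fits in a table of size $(2k-1)\cdot2^{kp}\cdot kp$, and each state has at most $(2k-1)p$ candidates for $\ell$.

Store $Z$ with $p$ bits per group. A transition then takes a bit test, a shift and the setting of one bit. Processing the layers in order gives the bound. $\square$

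## Chapter 4. Conclusions

Under Balas's precedence constraints, uniform or city-specific, the states of the dynamic program are described exactly by the single inclusion (2.1). They fill a table in which each entry is computed from one earlier row. Theorem 1.1.1, the layer size $(k+1)2^{k-2}$ and the arc bound for $G^{**}$ follow by counting rows and entries. No precomputed auxiliary network is needed, and under (ia) the running time is governed by the window sizes $w(b)$, however large the individual $k(h)$ may be.
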